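\documentclass[11pt]{article}

\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\norm}[1]{\left\|{#1}\right\|}
\newcommand{\grad}{\nabla}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bell}{\boldsymbol{\ell}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Exp}{\mathbf{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

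\title{Angular Regret and Parameter-free Optimization\\ of Variationally Coherent Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We introduce the \emph{angular regret} $\sum_{t \le T} \ip{\bg_t}{\bx_t-\bu}/\sqrt{\norm{\bx_t-\bu}^2+\epsilon^2}$, in which each gradient is rescaled by the unknown distance from the iterate to the comparator. For arbitrary gradients of norm at most one in $\R^d$, we construct a deterministic online algorithm with angular regret $O\big(\sqrt{T\ln(2T(1+\norm{\bu})/\epsilon)}\big)$ for all $\bu$ and all $\epsilon \le 1$ at once. The bound does not depend on $d$. Over a ball of radius $R \ge 1$ it is optimal, already for $d=1$, when $R/\epsilon \ge \max\{T,128\}$. The algorithm also has the usual parameter-free regret. Given bounded unbiased gradients of a variationally coherent function, its iterates converge almost surely to the minimizer $\bx^*$. If the slope towards $\bx^*$ is at least $\omega$ at distances above $\epsilon$, then with probability $1-\delta$ only $O\big(\omega^{-2}\ln\frac{2+\norm{\bx^*}}{\epsilon\omega\delta}+\Gamma/\omega\big)$ iterates are ever at distance $8\epsilon$ or more, even if an adversary corrupts the gradients by a total amount $\Gamma$. We do not know how to implement this algorithm efficiently. A polynomial-time variant attains both regret bounds, with an extra factor $O(\ln T)$ in the angular one.
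\end{abstract}

\section{Introduction}

We study the minimization of a function $F:\R^d\to\R$ from noisy gradients of norm at most one, starting from the origin and with no information about the minimizer $\bx^*$. The function need not be convex. We assume that it is \emph{variationally coherent} \citep{ZhouMBBG17}, so that the negative gradient always makes an acute angle with the direction to $\bx^*$.

For convex functions, this problem is solved by a worst-case inequality. Parameter-free online algorithms guarantee $\sum_{t \le T}\ip{\bg_t}{\bx_t-\bu}\le 1+\widetilde O(\norm{\bu}\sqrt T)$ for all gradient sequences and all $\bu$, and convergence rates follow at once. \citet{OrabonaP21} set out to carry this theory over to variationally coherent functions. By rescaling the gradients with a factor $t^{-\alpha}$, $\alpha>\frac12$, they obtained almost sure convergence. Their result gives no rate in the non-convex case, and the rescaling slows the convex rate to $T^{-(1-\alpha)}$.

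There is a reason why regret says little about this class. Coherence is a statement about angles, while regret multiplies the cosine in round $t$ by the distance $\norm{\bx_t-\bx^*}$. Suppose that the slope of $F$ towards $\bx^*$ is at least $\omega$. A round at distance $\epsilon$ may add only $\omega\epsilon$ to the regret. So a regret bound certifies accuracy $\epsilon$ only after about $\norm{\bx^*}^2/(\omega\epsilon)^2$ rounds, whereas noisy binary search on the line needs about $\omega^{-2}\ln(\norm{\bx^*}/\epsilon)$.

The natural rescaling factor is therefore $1/\norm{\bx_t-\bx^*}$. It leads to the \emph{angular regret} at resolution $\epsilon$,
\begin{equation}
\label{eq:angular}
A_T(\bu,\epsilon)=\sum_{t=1}^T\frac{\ip{\bg_t}{\bx_t-\bu}}{\sqrt{\norm{\bx_t-\bu}^2+\epsilon^2}} \: .
\end{equation}
The algorithm cannot apply this rescaling, because it depends on the comparator. The summands are neither convex nor concave in $\bu$. Standard methods fail: on $F(x)=|x-u|$ with subgradients $\pm1$, gradient descent with steps $t^{-\alpha}$ has $A_T(u,\epsilon)\ge\lfloor T/2\rfloor/\sqrt2$ whenever $\epsilon\le T^{-\alpha}/2$, since one of any two consecutive iterates is at distance at least $\epsilon$ from $u$.

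In this paper, we show that a single algorithm guarantees
\[
A_T(\bu,\epsilon)=O\left(\sqrt{T\ln\frac{2T(1+\norm{\bu})}{\epsilon}}\right)
\]
for all gradients of norm at most one, all $\bu$ and all $\epsilon\le1$, in every dimension. At fine resolutions this matches a lower bound that holds on the line. The same algorithm has the usual parameter-free regret, and it controls every bounded smooth rescaling of the cosines, in the sense of Definition~\ref{def:profile}.

A horizon-free form of the inequality gives finite-time guarantees for variationally coherent functions. With constant probability, only $O\big(\omega^{-2}\ln\frac{2+\norm{\bx^*}}{\epsilon\omega}\big)$ iterates are ever at distance $8\epsilon$ or more from $\bx^*$. The iterates converge almost surely on every variationally coherent function, and no power of $T$ is lost in the convex rate of their average. Since the inequality holds for all sequences, the guarantees survive adversarial corruption. For example, if the slope is at least $\omega$ everywhere away from $\bx^*$, a median of the iterates converges linearly even when a fraction $\omega/16$ of the gradients is replaced by an adversary.

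Our algorithm outputs a point at which a mixture of bettors cannot gain. Computing this point requires Gaussian integrals and a Brouwer fixed point, so the optimal bounds are statements about oracle complexity. We also give a polynomial-time variant, which loses a factor $O(\ln T)$ in the angular regret.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:main} states the algorithm and the theorems. Section~\ref{sec:betting} develops the betting scheme, and Section~\ref{sec:multiscale} constructs the multiscale bettors. The theorems are proved in Section~\ref{sec:proofs}, except for the polynomial-time result, which is proved in Appendix~\ref{sec:efficient}. Section~\ref{sec:discussion} describes what remains open.

\section{Related Work}
\label{sec:related}

Almost sure convergence under coherence conditions was proved by \citet{Bottou98} and \citet{ZhouMBBG17}. The closest work to ours is \citet{OrabonaP21}, which combines it with a parameter-free convex rate. \citet{HuXLT24} prove asymptotic stationarity of learning-rate-free methods on non-convex functions. These convergence results carry no rate.

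Parameter-free regret bounds were developed by \citet{StreeterM12,McMahanO14,OrabonaP16}. For stochastic convex optimization, the cost of an unknown distance to the minimizer is studied by \citet{CarmonH22,CarmonH24}. Some regret bounds improve when the iterates stay close to the comparator \citep{vanErvenK16,CutkoskyO18}. They still concern the unweighted regret, in which a few distant rounds can outweigh all the others. Normalized gradient methods \citep{HazanLS15} and scale-invariant methods \citep{Kotlowski17} rescale by observed quantities. \citet{Ahunbay24} shows that gradient descent has small regret against smooth gradient fields. For the field in \eqref{eq:angular}, that argument gives a bound that is polynomial in $1/\epsilon$.

On the line, the angular regret is essentially the regret against thresholds. It is controlled by exponential weights with the median as prediction, that is, by probabilistic bisection \citep{Horstein63,BurnashevZ74}. See \citet{KarpK07,FrazierHW16,YuBR25} for random noise and \citet{RivestMKWS80} for adversarial errors. In higher dimension, density updates give corruption-robust contextual search with bounds that grow with $d$ \citep{PaesLemePS22}. Our result can be read as a dimension-free counterpart of probabilistic bisection.

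Linear convergence on sharp functions is not new in itself. It is attained by tuned geometric step decay \citep{DavisDC19}. For convex functions, several methods adapt to unknown growth \citep{JuditskyN14,JiangTZ26,WuG26}. What is new here is that such a rate follows from an inequality valid for every gradient sequence. For convex losses with $k$ corrupted gradients, \citet{ZhangC25} obtain regret $\widetilde O(\norm{\bu}(\sqrt T+k))$. The resulting error bound does not vanish when $k$ is proportional to $T$. We are not aware of an earlier dimension-free bound on \eqref{eq:angular} with polylogarithmic dependence on $1/\epsilon$.

Several of our tools are borrowed. Choosing a point at which a continuous betting strategy cannot gain is defensive forecasting \citep{VovkTS05,KakadeF04}, where kernels are also standard. The same fixed point appears in $\Phi$-regret minimization \citep{GordonGM08}. Shifting a Gaussian measure at a dimension-free cost is the idea behind PAC-Bayesian margin bounds \citep{LangfordS02}. Our penalties are inspired by the constraint reduction of \citet{CutkoskyO18} and the expanding truncations of \citet{ChenZ86}. The main new ingredient is the random selection of a scale in Section~\ref{sec:multiscale}.

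\section{Problem Setup and Notation}
\label{sec:setup}

\paragraph{Online setting}
In round $t=1,2,\dots$ the algorithm outputs $\bx_t\in\R^d$ and then receives $\bg_t\in\R^d$ with $\norm{\bg_t}\le1$. The vector $\bg_t$ may depend on $\bx_t$ in any way. The initial point is $\bx_0=\bzero$. Other initial points and other known gradient bounds are handled by translation and scaling. For a comparator $\bu$, we write
\[
r_t=\norm{\bx_t-\bu} \: , \qquad \bv_t=\frac{\bx_t-\bu}{r_t} \: ,
\]
with the convention $\bzero/0=\bzero$. Rounds with $r_t=0$ contribute zero to all sums that involve $\bv_t$.

\begin{definition}[Profile]
\label{def:profile}
Let $B\ge1$ and $0<\epsilon\le1\le D$. A function $a:(0,\infty)\to[0,1]$ is a \emph{$(B,\epsilon,D)$-profile} if
\begin{enumerate}[label=(\roman*),nosep]
\item $s\mapsto a(e^s)$ has four continuous derivatives, each bounded by $B$ in absolute value;
\item there is $a_\infty\in[0,1]$ such that $|a(r)-a_\infty|\le D/r$ for all $r$;
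\item $a(r)\le r/\epsilon$ for all $r$.
\end{enumerate}
\end{definition}

The angular regret equals $\sum_t a(r_t)\ip{\bg_t}{\bv_t}$ for $a(r)=r/\sqrt{r^2+\epsilon^2}$. This is a $(B,\epsilon,1)$-profile with an absolute constant $B$, because changing $\epsilon$ only translates $s\mapsto a(e^s)$.

\paragraph{Stochastic setting}
Let $F:\R^d\to\R$ be differentiable. In round $t$ an oracle draws $\bar\bg_t$ with
\begin{equation}
\label{eq:oracle}
\Exp[\bar\bg_t\mid\mathcal F_t]=\grad F(\bx_t) \: , \qquad \norm{\bar\bg_t}\le1 \: .
\end{equation}
Here $(\mathcal F_t)$ is a filtration such that $\bg_s$ and $\bar\bg_s$ are $\mathcal F_t$-measurable for $s<t$. An adversary sees $\bar\bg_t$ and passes a vector $\bg_t$ of norm at most one to the algorithm. The \emph{corruption} is $\Gamma_T=\sum_{t\le T}\norm{\bg_t-\bar\bg_t}$. The usual stochastic model is the case $\Gamma_T=0$.

We use the definition of coherence from \citet{OrabonaP21}.

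\begin{definition}[Variational coherence]
A continuously differentiable $F$ with a unique minimizer $\bx^*$ is \emph{variationally coherent} if $\ip{\grad F(\bx)}{\bx-\bx^*}>0$ for every $\bx\ne\bx^*$. Its \emph{slope} at $\bx\ne\bx^*$ is $\ip{\grad F(\bx)}{\bx-\bx^*}/\norm{\bx-\bx^*}$.
\end{definition}

\paragraph{Notation}
The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. In particular, they never depend on $d$. We write $(s)_+=\max\{s,0\}$. The adjoint of a linear map $\Phi$ is $\Phi^*$, and $\norm{\Phi}$ is its operator norm. The projection onto a closed convex set $K$ is $\Pi_K$. A number is \emph{dyadic} if it belongs to $\{\frac12,\frac14,\frac18,\dots\}$.

\section{Main Results}
\label{sec:main}

In each round, Algorithm~\ref{alg:main} forms a continuous vector field $\bV_t$ from the past and outputs an approximate zero of it, subject to a ball constraint. The field is the total bet of a family of bettors and is defined in \eqref{eq:field}. The bettors observe a surrogate $\bell_t$, which adds two radial penalties to the gradient. The penalty $\by_t$ is responsible for the ordinary regret bound. The penalty $\bz_t$ keeps the iterates bounded on coherent functions.

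\begin{algorithm}[H]
\caption{\textsc{Defensive betting with radial penalties}}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Initialize $W_0=1$, $M_0=1$
\FOR{$t=1,2,\dots$}
\STATE Let $K_t=\{\bx:\norm{\bx}\le\min\{W_{t-1}/8,\,M_{t-1}\}\}$ and $\zeta_t(\bx)=(2\norm{\bx}/M_{t-1}-1)_+$
\STATE Form the field $\bV_t:K_t\to\R^d$ by \eqref{eq:field}
\STATE Output $\bx_t\in K_t$ such that $\norm{\bV_t(\bx_t)+\mu_t\bx_t}\le t^{-2}$ for some $\mu_t\ge0$, where $\mu_t=0$ unless $\bx_t\in\partial K_t$
\STATE Receive $\bg_t$ with $\norm{\bg_t}\le1$
\STATE Compute the penalties $\by_t\leftarrow8\bx_t/W_{t-1}$ and $\bz_t\leftarrow\zeta_t(\bx_t)\,\bx_t/\norm{\bx_t}$
\STATE Pass the surrogate $\bell_t\leftarrow(\bg_t+\by_t+\bz_t)/3$ to the bettors
\STATE Update $W_t\leftarrow W_{t-1}-\ip{\bg_t+\bz_t}{\bx_t}$ and $M_t\leftarrow M_{t-1}\exp(\norm{\bz_t}^2)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Unless stated otherwise, the bettors are those of the tests (T1)--(T5) of Sections~\ref{sec:betting} and~\ref{sec:multiscale}. The algorithm is deterministic and takes no input besides the gradients.

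\begin{theorem}[Ordinary and angular regret]
\label{thm:regret}
For every sequence with $\norm{\bg_t}\le1$, every $T\ge1$ and every $\bu\in\R^d$, Algorithm~\ref{alg:main} satisfies
\begin{equation}
\label{eq:ordinary}
\sum_{t=1}^T\ip{\bg_t}{\bx_t-\bu}\le1+C\norm{\bu}\sqrt{T\ln\big(2T(1+\norm{\bu})\big)} \: .
\end{equation}
Moreover, for every $(B,\epsilon,D)$-profile $a$,
\begin{equation}
\label{eq:profile}
\sum_{t=1}^Ta(r_t)\ip{\bg_t}{\bv_t}\le CB\sqrt{T\ln\frac{2T(D+\norm{\bu})}{\epsilon}} \: .
\end{equation}
In particular, $A_T(\bu,\epsilon)\le C\sqrt{T\ln(2T(1+\norm{\bu})/\epsilon)}$ for all $\epsilon\in(0,1]$.
\end{theorem}

The next theorem removes the horizon. Rounds spent near the comparator cost nothing.

\begin{theorem}[Horizon-free angular regret]
\label{thm:local}
For every $\bu\in\R^d$ and $\epsilon\in(0,1]$ there are weights $\chi_t\in[0,1]$, each a measurable function of $\bx_1,\dots,\bx_t$, such that $\chi_t=0$ if $r_t\le\epsilon$ and $\chi_t=1$ if $r_t\ge8\epsilon$, with the following property. For every sequence with $\norm{\bg_t}\le1$, every $T\ge1$ and every $\lambda\in(0,1]$, Algorithm~\ref{alg:main} satisfies
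\[
\sum_{t=1}^T\chi_t\big(\ip{\bg_t}{\bv_t}-\lambda\big)\le\frac C\lambda\ln\frac{2+\norm{\bu}}{\epsilon\lambda} \: .
\]
\end{theorem}

\begin{theorem}[Variationally coherent functions]
\label{thm:coherent}
Let $F$ be variationally coherent with minimizer $\bx^*$, and run Algorithm~\ref{alg:main} in the stochastic setting \eqref{eq:oracle}.
\begin{enumerate}[label=(\alph*)]
\item Let $\epsilon\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds for all $T\ge1$ and all $\omega\in(0,1]$. If the slope of $F$ is at least $\omega$ at each of $\bx_1,\dots,\bx_T$ that is farther than $\epsilon$ from $\bx^*$, then
\[
\#\{t\le T:\norm{\bx_t-\bx^*}\ge8\epsilon\}\le\frac{C}{\omega^2}\ln\frac{2+\norm{\bx^*}}{\epsilon\omega\delta}+\frac{2\Gamma_T}{\omega} \: .
\]
\item Almost surely on the event $\sup_T\Gamma_T<\infty$, we have $\lim_{t\to\infty}\bx_t=\bx^*$.
\end{enumerate}
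\end{theorem}

Part (a) gives a rate for a single output point by a standard selection rule \citep{NemirovskyY83}. Let $\widehat\bx_T$ be the center of a smallest closed ball that is centered at one of $\bx_1,\dots,\bx_T$ and contains more than half of them. If more than half are within $8\epsilon$ of $\bx^*$, this ball has radius at most $16\epsilon$ and contains one of those iterates. Hence, if the slope is at least $\omega$ at all distances above $\epsilon$, then with probability $1-\delta$,
\[
T\ge\frac{C}{\omega^2}\ln\frac{2+\norm{\bx^*}}{\epsilon\omega\delta}
\quad\text{and}\quad
\Gamma_T\le\frac{\omega T}{8}
\qquad\Longrightarrow\qquad
\norm{\widehat\bx_T-\bx^*}\le24\epsilon \: .
\]
If the slope is at least $\omega$ at every $\bx\ne\bx^*$, this is linear convergence at rate $e^{-c\omega^2T}$, with up to $\omega T/16$ gradients replaced at arbitrary times.

For convex $F$ and no corruption, taking expectations in \eqref{eq:ordinary} shows that the average iterate has expected suboptimality at most $1/T+C\norm{\bx^*}\sqrt{\ln(2T(1+\norm{\bx^*}))/T}$.

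\begin{theorem}[Lower bounds]
\label{thm:lower}
Let $d=1$ and $R\ge128\epsilon>0$, and consider any algorithm, possibly randomized.
\begin{enumerate}[label=(\alph*)]
\item For every $T$ there are $u\in[-R,R]$ and an oracle with values in $\{-1,1\}$ such that $\Exp[A_T(u,\epsilon)]\ge c\min\{T,\sqrt{T\ln(R/\epsilon)}\}$.
\item For every $\omega\in(0,\frac12]$ and $\Gamma\ge0$ there are a convex variationally coherent $F$ with $|x^*|\le R$ and slope at least $\omega$ at distances above $\epsilon$, an oracle, and an adversary with $\sup_T\Gamma_T\le\Gamma$, such that
\[
\Exp\big[\#\{t:|x_t-x^*|\ge8\epsilon\}\big]\ge c\left(\frac{\ln(R/\epsilon)}{\omega^2}+\frac\Gamma\omega\right) .
\]
\end{enumerate}
\end{theorem}

The angular regret never exceeds $T$. Therefore, for $\epsilon\le1\le R$ and $R/\epsilon\ge\max\{T,128\}$, its minimax value over $\norm{\bu}\le R$ is of order $\min\{T,\sqrt{T\ln(R/\epsilon)}\}$ \emph{in every dimension}. Likewise, integrating Theorem~\ref{thm:coherent}(a) over $\delta$ matches Theorem~\ref{thm:lower}(b) when $\epsilon\le1\le R$ and $R/\epsilon\ge\max\{1/\omega,128\}$.

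For the last result we use the real-number model. Arithmetic, elementary functions, the error function and the exponential integral have unit cost.

\begin{theorem}[Polynomial-time variant]
\label{thm:efficient}
With the tests of Appendix~\ref{sec:efficient}, round $t$ of Algorithm~\ref{alg:main} can be carried out in time polynomial in $t$ and $d$. For every sequence with $\norm{\bg_t}\le1$, every $T\ge2$, every $\bu$ and every $\epsilon\in(0,1]$, this variant satisfies \eqref{eq:ordinary} and
\[
A_T(\bu,\epsilon)\le C\ln T\,\sqrt{T\ln\frac{2T(1+\norm{\bu})}{\epsilon}} \: .
\]
\end{theorem}

This variant also tolerates corruption. Suppose that $F$ is variationally coherent with slope at least $\omega$ at distances above $\epsilon$. By the Azuma--Hoeffding inequality, with probability $1-\delta$ at most $\frac{\sqrt2}{\omega}\big(A_T(\bx^*,\epsilon)+\Gamma_T+\sqrt{2T\ln(1/\delta)}\big)$ of the first $T$ iterates are farther than $\epsilon$ from $\bx^*$.

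\section{Defensive Betting}
\label{sec:betting}

A test describes a class of vector fields with which the surrogates should not correlate.

\begin{definition}[Test]
A \emph{test} consists of a finite index set $I$, a Hilbert space $\mathcal E$, a probability measure $P$, and a rule that uses rounds $1,\dots,t-1$ to define linear maps $\Phi_{t,k}(\bx):\R^d\to\mathcal E$ for $k\in I$ and $\bx\in K_t$. These maps depend measurably on a sample from $P$, are continuous in $\bx$, and satisfy
\[
\sum_{k\in I}\norm{\Phi_{t,k}(\bx)}\le\chi_t(\bx)\le1 \: ,
\]
where the \emph{envelope} $\chi_t$ does not depend on the sample. A test is \emph{simple} if $|I|=1$ and $P$ is a point mass.
\end{definition}

The algorithm uses countably many tests, with positive weights $p$ whose sum is at most one. There is one bettor for each test, each dyadic $\lambda$ and each sample from $P$. It starts with capital $U_0=1$ and vectors $w_{1,k}=0\in\mathcal E$. With $\Pi$ denoting the projection onto the unit ball of $\mathcal E$, it computes
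\begin{gather*}
\bff_t(\bx)=\sum_{k\in I}\Phi_{t,k}(\bx)^*w_{t,k} \: , \qquad
U_t=U_{t-1}\big(1+\lambda\ip{\bell_t}{\bff_t(\bx_t)}\big) \: , \\
w_{t+1,k}=\Pi\big(w_{t,k}+\lambda\,\Phi_{t,k}(\bx_t)\bell_t\big) \: .
\end{gather*}
Note that $\norm{\bff_t(\bx)}\le\chi_t(\bx)$. We give the pair consisting of a test and a value $\lambda$ the weight $p\lambda$. The total capital and the total bet are
\begin{equation}
\label{eq:field}
\mathcal U_t=\sum_{\text{tests}}\ \sum_{\lambda\text{ dyadic}}p\lambda\,\Exp_P[U_t] \: , \qquad
\bV_t(\bx)=\sum_{\text{tests}}\ \sum_{\lambda\text{ dyadic}}p\lambda\,\Exp_P\big[\lambda U_{t-1}\bff_t(\bx)\big] \: .
\end{equation}
The samples are integrated out. In particular, $\bx_t$ and $\bell_t$ do not depend on them.

\begin{lemma}[The capital stays bounded]
\label{lem:capital}
Algorithm~\ref{alg:main} is well defined, and $\mathcal U_t\le3$ for all $t$.
\end{lemma}
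\begin{proof}
Suppose inductively that $W_{t-1}>0$, all capitals are positive and $\mathcal U_{t-1}$ is finite. By dominated convergence, $\bV_t$ is continuous. By Brouwer's theorem, the map $\bx\mapsto\Pi_{K_t}(\bx-\bV_t(\bx))$ has a fixed point, and this point satisfies line~5 with zero error. To make a measurable choice, fix a sequence that contains dense subsets of the unit ball and of the unit sphere, scale it to $K_t$, and take its first element that satisfies line~5. Such an element exists by continuity.

Since $\bx_t\in K_t$, the vectors $\by_t$, $\bz_t$ and $\bell_t$ have norm at most one. So all capitals stay positive, and
\begin{equation}
\label{eq:wealth}
W_t=W_{t-1}\left(1-\tfrac18\ip{\bg_t+\bz_t}{\by_t}\right)>0 \: .
\end{equation}
Both penalties are non-negative multiples of $\bx_t$. If $\bx_t\in\partial K_t$, one of them is a unit vector, and hence $\ip{\bell_t}{\bx_t}\ge0$. In all cases,
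\[
\mathcal U_t-\mathcal U_{t-1}=\ip{\bell_t}{\bV_t(\bx_t)}\le t^{-2}-\mu_t\ip{\bell_t}{\bx_t}\le t^{-2} \: .
\]
As $\mathcal U_0\le1$, we get $\mathcal U_t\le1+\pi^2/6<3$.
\end{proof}

\begin{lemma}[Every test is passed]
\label{lem:test}
Consider a test of weight $p$. For every $T$, every probability measure $Q$, all $h_k\in\mathcal E$ with $\norm{h_k}\le1$, and every $\lambda\in(0,1]$,
\[
\Exp_Q\sum_{t=1}^T\sum_{k\in I}\ip{h_k}{\Phi_{t,k}(\bx_t)\bell_t}
\le\frac2\lambda\left(|I|+\KL(Q\|P)+\ln\frac6{p\lambda}\right)+2\lambda\sum_{t=1}^T\chi_t(\bx_t)^2 \: .
\]
\end{lemma}
\begin{proof}
First let $\lambda$ be dyadic and fix a sample. Put $G_{t,k}=\Phi_{t,k}(\bx_t)\bell_t$ and $S=\sum_t\chi_t(\bx_t)^2$, so that $\sum_{t,k}\norm{G_{t,k}}^2\le S$. Projection is non-expansive, so
\[
\norm{w_{t+1,k}-h_k}^2\le\norm{w_{t,k}-h_k}^2-2\lambda\ip{h_k-w_{t,k}}{G_{t,k}}+\lambda^2\norm{G_{t,k}}^2 \: .
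\]
Summing over $t$ and $k$ gives
\[
\sum_{t,k}\ip{h_k}{G_{t,k}}\le\sum_t\ip{\bell_t}{\bff_t(\bx_t)}+\frac{|I|}{2\lambda}+\frac\lambda2S \: .
\]
Since $\ln(1+s)\ge s-s^2$ for $|s|\le\frac12$, we have $\sum_t\ip{\bell_t}{\bff_t(\bx_t)}\le\lambda^{-1}\ln U_T+\lambda S$. The Donsker--Varadhan inequality and Lemma~\ref{lem:capital} give
\[
\Exp_Q\ln U_T\le\KL(Q\|P)+\ln\Exp_PU_T\le\KL(Q\|P)+\ln\frac3{p\lambda} \: .
\]
So the left-hand side of the lemma is at most $\frac1\lambda\big(|I|+\KL(Q\|P)+\ln\frac3{p\lambda}\big)+\frac32\lambda S$. For general $\lambda$, apply this bound to a dyadic number in $[\lambda/2,\lambda]$.
\end{proof}

\paragraph{Three simple tests}
Each of the following tests has weight $\frac18$.
\begin{enumerate}[label=(T\arabic*)]
\item $\Phi_t(\bx)\bell=\bell\in\R^d$, with envelope $1$.
\item $\Phi_t(\bx)\bell=8\ip{\bell}{\bx}/W_{t-1}\in\R$, with envelope $8\norm{\bx}/W_{t-1}$.
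\item $\Phi_t(\bx)\bell=\frac{\zeta_t(\bx)}{2M_{t-1}}(\ip{\bell}{\bx},\bell)\in\R\times\R^d$, with envelope $\zeta_t(\bx)$.
\end{enumerate}
The envelope in (T3) is valid because $M_{t-1}\ge\max\{1,\norm{\bx}\}$ on $K_t$. The next lemma uses only (T2).

\begin{lemma}[The penalties are harmless]
\label{lem:penalties}
Let $Y_T=\sum_{t\le T}\norm{\by_t}^2$. For all $T \ge 0$ and all $\bu$,
\begin{equation}
\label{eq:penalties}
W_T\ge c\,e^{Y_T/32} \: , \qquad
\sum_{t:\,\norm{\bx_t}<\norm{\bu}}\norm{\bz_t}^2\le1+\ln(1+2\norm{\bu}) \: .
\end{equation}
Moreover, for all $\theta_1,\dots,\theta_T\in[0,1]$ and all $\lambda\in(0,1]$,
\begin{equation}
\label{eq:convert}
\sum_{t=1}^T\theta_t\ip{\bg_t}{\bv_t}\le3\sum_{t=1}^T\theta_t\ip{\bell_t}{\bv_t}+2\lambda\sum_{t=1}^T\theta_t+\frac C\lambda\ln\frac{2+\norm{\bu}}\lambda \: .
\end{equation}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:test} for (T2) with $\lambda=\frac1{24}$ gives $\sum_t\ip{\bell_t}{\by_t}\le Y_T/12+C$. The number $\ip{\bg_t+\bz_t}{\by_t}$ equals $3\ip{\bell_t}{\by_t}-\norm{\by_t}^2$ and is at most $2\norm{\by_t}$ in absolute value. So \eqref{eq:wealth} implies
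\[
\ln W_T\ge\frac{Y_T}8-\frac38\left(\frac{Y_T}{12}+C\right)-\frac{Y_T}{16}\ge\frac{Y_T}{32}-C \: .
\]
If $\bz_t\ne\bzero$ and $\norm{\bx_t}<\norm{\bu}$, then $M_{t-1}<2\norm{\bu}$. For every such $t$ we have $\sum_{s\le t}\norm{\bz_s}^2=\ln M_t\le1+\ln(2\norm{\bu})$. This proves \eqref{eq:penalties}.

For \eqref{eq:convert}, write $\bg_t=3\bell_t-\by_t-\bz_t$. If $\norm{\bx_t}\ge\norm{\bu}$, then $\ip{\bx_t}{\bv_t}\ge0$, and the penalties can be dropped. In the other rounds,
\[
-\theta_t\ip{\by_t+\bz_t}{\bv_t}\le2\lambda\theta_t+\frac1\lambda\left(\norm{\by_t}^2\mathbf 1\{\norm{\by_t}>\lambda\}+\norm{\bz_t}^2\right) .
\]
The terms $\norm{\bz_t}^2$ are summed by \eqref{eq:penalties}. If $\norm{\bx_t}<\norm{\bu}$ and $\norm{\by_t}>\lambda$, then $W_{t-1}<8\norm{\bu}/\lambda$, and so $Y_t\le1+Y_{t-1}\le C\ln\frac{2+\norm{\bu}}{\lambda}$. Applying this to the last such round bounds the remaining terms.
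\end{proof}

\section{Multiscale Tests}
\label{sec:multiscale}

Let $\varphi:\R^d\to\mathcal H$ be the feature map of the Gaussian kernel, so that $\ip{\varphi(\bx)}{\varphi(\bu)}=e^{-\norm{\bx-\bu}^2/2}$. The map $\varphi$ is smooth. Let $J(\bx):\R^d\to\mathcal H$ be minus its derivative, and let $\gamma(\bx)=\bx\,e^{-\norm{\bx}^2/2}$. Differentiating the kernel gives
\begin{equation}
\label{eq:kernel}
J(\bx)^*\varphi(\bu)=\gamma(\bx-\bu) \: , \qquad J(\bx)^*J(\bu)=\gamma'(\bx-\bu) \: ,
\end{equation}
where $\gamma'(\bx)=(\mathrm{Id}-\bx\bx^\top)e^{-\norm{\bx}^2/2}$ is the Jacobian of $\gamma$. In particular, $J(\bx)$ is an isometry.

So the field $\bx\mapsto\gamma(e^{-k}(\bx-\bu))$ is a linear function of a unit vector in $\mathcal H$. It points away from $\bu$ and is concentrated at distance about $e^k$ from $\bu$. Adding up such fields over $n$ scales gives a bound of order $n\sqrt T$, because every scale is charged for every round. However, only the scales near $\ln r_t$ matter in round $t$. If we could charge only those, the bound would be $\sqrt{nT}$. The difficulty is that $r_t$ depends on $\bu$.

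We attach a Gaussian process to each scale. At a constant cost in relative entropy, the process at scale $k$ can be shifted upwards on a ball of radius about $e^k$ around $\bu$. At a point $\bx$, the sequence of these processes then has a change point near $k=\ln\norm{\bx-\bu}$. A softmax of partial sums locates it with constant probability.

\paragraph{Switches}
A \emph{switch} is one of the following sequences of continuous functions $\chi_t:\R^d\to[0,1]$. The constant switch is $\chi_t\equiv1$ and has weight $p_\chi=\frac12$. For integers $\tau\ge1$ and $l\ge0$, the switch $(\tau,l)$ is
\[
\chi_t(\bx)=\begin{cases}
1&\text{if $t<\tau$,}\\
0&\text{if $t=\tau$,}\\
\min\{1,(2^l\norm{\bx-\bx_\tau}-2)_+\}&\text{if $t>\tau$,}
\end{cases}
\]
and has weight $p_\chi=\frac{1}{6\tau^2(l+1)^2}$. These weights have sum at most one.

\paragraph{Definition of the tests}
Fix a smooth non-decreasing $\vartheta:\R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. The function $\psi(s)=\vartheta(s)-\vartheta(s-1)$ is supported in $[-1,1]$, and for every $n\ge1$,
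\begin{equation}
\label{eq:unity}
1=\big(1-\vartheta(s+n)\big)+\sum_{k=-n}^n\psi(s-k)+\vartheta(s-n-1) \: .
\end{equation}
Let $\Xi_n(\bx)=\vartheta(\ln\norm{\bx}-n-1)\,\bx/\norm{\bx}$. This field vanishes for $\norm{\bx}\le e^n$ and is $Ce^{-n}$-Lipschitz.

Let $P$ be the law of independent centered Gaussian processes $Z_k$ and $Z_k'$ on $\R^d$, $-n\le k\le n$, with continuous paths. Both $Z_k$ and $Z_k'$ have covariance $\kappa_k(\bx,\bu)=\exp(-\frac12e^{-2k}\norm{\bx-\bu}^2)$. Define the \emph{gates}
\[
\pi_k(\bx)=\frac{e^{S_k(\bx)}}{\sum_{j=-n}^ne^{S_j(\bx)}} \: , \qquad\text{where}\qquad S_k(\bx)=\sum_{i=-n}^k\big(1-Z_i(\bx)\big) \: .
\]
For each switch $\chi$ and each $n\ge1$ we use two tests, with envelope $\chi_t$ and weight $p_\chi/(8n^2)$ each.
\begin{enumerate}[label=(T\arabic*),start=4]
\item The simple test $\Phi_t(\bx)\bell=\chi_t(\bx)\ip{\bell}{\Xi_n(\bx)}$.
\item The test with $I=\{-n,\dots,n\}$ and $\Phi_{t,k}(\bx)=\chi_t(\bx)\,\pi_k(\bx)\cos(Z_k'(\bx))\,J(e^{-k}\bx)$.
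\end{enumerate}
The envelope in (T5) is valid because the gates sum to one. The weights of (T1)--(T5) have sum at most $\frac38+\frac{\pi^2}{24}<1$.

\paragraph{Change of measure}
For $\bu\in\R^d$ and an integer $q\ge0$, define $Q_{\bu,q}$ by
\[
\frac{dQ_{\bu,q}}{dP}=\prod_{k=-n}^n\exp\left(2Z_k(\bu)-2+qZ_k'(\bu)-\frac{q^2}2\right) .
\]
Exponential tilting of a Gaussian family shifts its mean and preserves its covariance. So under $Q_{\bu,q}$ the processes remain independent, $Z_k$ has mean $2\kappa_k(\cdot,\bu)$, and $Z_k'$ has mean $q\kappa_k(\cdot,\bu)$. It follows that
\begin{equation}
\label{eq:kl}
\KL(Q_{\bu,q}\|P)=(2n+1)(2+q^2/2) \: .
\end{equation}
Put $m(s)=\exp(-e^{2s}/2)$. Then $\kappa_k(\bx,\bu)=m(s-k)$ for $s=\ln\norm{\bx-\bu}$.

\begin{lemma}[The gates find the scale]
\label{lem:gates}
For $\bx\ne\bu$, the expectation of $\pi_k(\bx)$ under $Q_{\bu,q}$ is a function $\bar\pi_k(s)$ of $s=\ln\norm{\bx-\bu}$ that does not depend on $q$. It is smooth, its first four derivatives are bounded by $C$, and $\bar\pi_k(s)\ge c$ whenever $|s-k|\le1$. The constants do not depend on $n$ or $k$.
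\end{lemma}
\begin{proof}
Under $Q_{\bu,q}$ we have $Z_i(\bx)=2m(s-i)+\xi_i$ with independent standard normal $\xi_i$. This proves the first claim.

Fix the $\xi_i$ and regard $S_j$ as a function of $s$. Every derivative of $m$ decays at least exponentially at $\pm\infty$. So the first four derivatives of $S_j$ are bounded by $C$, uniformly in $j$ and $n$. Consequently, the first four derivatives of $e^{S_j}$ are bounded by $Ce^{S_j}$, and those of $\sum_je^{S_j}$ are bounded by $C\sum_je^{S_j}$. By the quotient rule, those of $\pi_k$ are bounded by $C$. The same reasoning bounds higher derivatives, so we may differentiate under the expectation.

Now let $|s-k|\le1$. Using $\Exp e^{\pm\xi_i}=e^{1/2}$, we obtain
\[
\ln\Exp\,e^{S_j-S_k}=
\begin{cases}
-\frac{j-k}2+2\sum_{i=k+1}^j\big(1-m(s-i)\big)&\text{if $j\ge k$,}\\[2pt]
-\frac{k-j}2+2\sum_{i=j+1}^km(s-i)&\text{if $j<k$.}
\end{cases}
\]
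The first sum is at most $\frac12\sum_{i\ge0}e^{-2i}<1$. The second is at most $\sum_{i\ge-1}m(i)<2$. By Jensen's inequality,
\[
\bar\pi_k(s)\ge\frac1{\sum_j\Exp\,e^{S_j-S_k}}\ge\frac1{\sum_{j\in\mathbb Z}e^{4-|j|/2}} \: . \qedhere
\]
\end{proof}

The gates distort the field by the factor $\bar\pi_k$. The second family of processes removes this distortion and inserts the desired profile.

\begin{lemma}[Key inequality]
\label{lem:key}
Let $\chi$ be a switch, $\chi_t=\chi_t(\bx_t)$ and $N=\sum_{t\le T}\chi_t$. Let $a$ satisfy conditions (i) and (ii) of Definition~\ref{def:profile}. Suppose that $a(r_t)\le r_t/\epsilon$ whenever $t\le T$, $\chi_t>0$ and $r_t>0$. Then, for every $\lambda\in(0,1]$,
\[
\sum_{t=1}^T\chi_t\,a(r_t)\ip{\bg_t}{\bv_t}\le CB\left(\lambda N+\frac1\lambda\ln\frac{2(D+\norm{\bu})}{\epsilon\lambda p_\chi}\right) .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:convert}, it suffices to prove the bound with $\bell_t$ in place of $\bg_t$. Let
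\[
n=\left\lceil\ln\frac{2(D+\norm{\bu})}{\epsilon\lambda}\right\rceil , \qquad
E=\lambda N+\frac{n+\ln(1/p_\chi)}\lambda \: .
\]
We show that the sum is at most $CBE$. Split each summand into three parts by \eqref{eq:unity} with $s=\ln r_t$.

\textbf{Small distances.} The first part vanishes unless $r_t<e^{-n}$. In that case $\chi_ta(r_t)\le\chi_te^{-n}/\epsilon\le\lambda\chi_t$. So it contributes at most $\lambda N$.

\textbf{Large distances.} The third part is $\chi_ta(r_t)\ip{\bell_t}{\Xi_n(\bx_t-\bu)}$. By condition (ii) and the properties of $\Xi_n$,
\[
\norm{a(r_t)\Xi_n(\bx_t-\bu)-a_\infty\Xi_n(\bx_t)}\le De^{-n}+C\norm{\bu}e^{-n}\le C\lambda \: .
\]
Lemma~\ref{lem:test} for (T4) with $h=a_\infty$ shows that this part contributes at most $CE$.

\textbf{Intermediate distances.} For $|k|\le n$, define
\[
\sigma_k(s)=\frac{e^{1/2}\,a(e^s)\,\psi(s-k)}{\bar\pi_k(s)\,e^{s-k}\,m(s-k)} \: .
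\]
This function is supported in $[k-1,k+1]$. By Lemma~\ref{lem:gates}, it is bounded by $CB$ together with its first four derivatives. Since $m$ is a diffeomorphism from $\R$ onto $(0,1)$, we can write $\sigma_k(s)=\widetilde\sigma_k(m(s-k))$. The function $\widetilde\sigma_k$ is supported in the fixed interval $[m(1),m(-1)]\subset(0,1)$ and obeys the same bounds. Extend it by zero to $[0,\pi]$ and expand it in a cosine series. Four integrations by parts give
\begin{equation}
\label{eq:cosine}
\sigma_k(s)=\sum_{q=0}^\infty\alpha_{k,q}\cos\big(q\,m(s-k)\big) \: , \qquad |\alpha_{k,q}|\le\frac{CB}{(1+q)^4} \: .
\end{equation}

Let $h_{k,q}=\alpha_{k,q}\,\varphi(e^{-k}\bu)$. Consider a round with $r_t>0$, and put $s=\ln r_t$. Under $Q_{\bu,q}$, the variable $\cos Z_k'(\bx_t)$ is independent of $\pi_k(\bx_t)$ and has mean $e^{-1/2}\cos(q\,m(s-k))$. Also, $\gamma(e^{-k}(\bx_t-\bu))=e^{s-k}m(s-k)\bv_t$. So \eqref{eq:kernel} gives
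\[
\Exp_{Q_{\bu,q}}\ip{h_{k,q}}{\Phi_{t,k}(\bx_t)\bell_t}
=\chi_t\,\alpha_{k,q}\cos\big(q\,m(s-k)\big)\,e^{-1/2}\,\bar\pi_k(s)\,e^{s-k}\,m(s-k)\ip{\bell_t}{\bv_t} \: .
\]
Summing over $q$ with \eqref{eq:cosine} yields the identity
\[
\sum_{q=0}^\infty\Exp_{Q_{\bu,q}}\ip{h_{k,q}}{\Phi_{t,k}(\bx_t)\bell_t}=\chi_t\,a(r_t)\,\psi(\ln r_t-k)\ip{\bell_t}{\bv_t} \: .
\]
If $r_t=0$, both sides vanish. We sum this identity over $t$ and $k$. For each $q$, we apply Lemma~\ref{lem:test} to (T5), after dividing the vectors $h_{k,q}$ by their common bound $CB(1+q)^{-4}$. By \eqref{eq:kl}, the middle part contributes at most
\[
\sum_{q=0}^\infty\frac{CB}{(1+q)^4}\,(1+q^2)\,E\le CBE \: . \qedhere
\]
\end{proof}

\section{Proofs of the Main Results}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:regret}}

The proof of \eqref{eq:ordinary} uses only (T1) and (T2). Lemma~\ref{lem:test} for (T1) with $\lambda=\sqrt{\ln(2T)/T}$ gives $\norm{\sum_t\bell_t}\le C\sqrt{T\ln(2T)}$. By the update of $W_t$ and the identity $\bg_t+\bz_t=3\bell_t-\by_t$,
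\[
\sum_{t=1}^T\ip{\bg_t+\bz_t}{\bx_t-\bu}\le1+C\norm{\bu}\sqrt{T\ln(2T)}+\left(\norm{\bu}\sqrt{TY_T}-W_T\right) .
\]
If $W_T\ge T\norm{\bu}$, the last term is non-positive, since $Y_T\le T$. Otherwise \eqref{eq:penalties} gives $Y_T\le C\ln(2+T\norm{\bu})$. Finally, by the Cauchy--Schwarz inequality and \eqref{eq:penalties},
\[
-\sum_{t=1}^T\ip{\bz_t}{\bx_t-\bu}\le\sum_{t=1}^T\norm{\bz_t}\big(\norm{\bu}-\norm{\bx_t}\big)_+\le\norm{\bu}\sqrt{T\big(1+\ln(1+2\norm{\bu})\big)} \: .
\]
Adding the two bounds proves \eqref{eq:ordinary}.

For \eqref{eq:profile}, let $\Lambda=\ln(2T(D+\norm{\bu})/\epsilon)$. If $\Lambda>T$, the trivial bound $T$ suffices. Otherwise, apply Lemma~\ref{lem:key} with the constant switch and $\lambda=\sqrt{\Lambda/T}$, and note that $\ln(1/\lambda)\le\Lambda$. \qed

\subsection{Proof of Theorem~\ref{thm:local}}

Choose the integer $l\ge0$ with $\epsilon\le2^{-l}<2\epsilon$. Let $\tau$ be the first round with $r_\tau\le2^{-l}$, or $\tau=\infty$ if there is none. Set $\chi_t=1$ for $t<\tau$, and let $\chi_t$ be the value of the switch $(\tau,l)$ at $\bx_t$ for $t\ge\tau$. This is a measurable function of $\bx_1,\dots,\bx_t$.

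The two required properties of $\chi_t$ are clear for $t\le\tau$. Let $t>\tau$. If $r_t\le\epsilon$, then $\norm{\bx_t-\bx_\tau}\le2\cdot2^{-l}$, so $\chi_t=0$. If $r_t\ge8\epsilon$, then $\norm{\bx_t-\bx_\tau}\ge3\cdot2^{-l}$, so $\chi_t=1$.

Fix $T$, and let $N=\sum_{t\le T}\chi_t$. We apply Lemma~\ref{lem:key} with $a\equiv1$ and $B=D=1$. This is allowed because $\chi_t>0$ implies $r_t>\epsilon$. If $\tau>T$, we use the constant switch. Otherwise we use the switch $(\tau,l)$, and then $\tau\le1+N$. In both cases,
\[
\ln(1/p_\chi)\le2\ln(1+N)+C\ln(2/\epsilon) \: .
\]
Since $\ln(1+N)\le\ln(1+\lambda^2N)+2\ln(1/\lambda)\le\lambda^2N+2\ln(1/\lambda)$, there is an absolute constant $C_0\ge1$ such that
\[
\sum_{t=1}^T\chi_t\ip{\bg_t}{\bv_t}\le C_0\left(\lambda N+\frac1\lambda\ln\frac{2+\norm{\bu}}{\epsilon\lambda}\right)\qquad\text{for all $\lambda\in(0,1]$.}
\]
Replacing $\lambda$ by $\lambda/C_0$ proves the theorem. \qed

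\subsection{Proof of Theorem~\ref{thm:coherent}}

We need one standard concentration bound.

\begin{lemma}[Noise bound]
\label{lem:noise}
Let $\bb_t$ be bounded $\mathcal F_t$-measurable vectors. With probability at least $1-\delta$, for all $T$ and all dyadic $\lambda$,
\[
\sum_{t=1}^T\ip{\grad F(\bx_t)-\bar\bg_t}{\bb_t}\le\frac\lambda2\sum_{t=1}^T\norm{\bb_t}^2+\frac1\lambda\ln\frac1{\lambda\delta} \: .
\]
\end{lemma}
\begin{proof}
Let $X_t$ be the $t$-th summand on the left. Given $\mathcal F_t$, it has mean zero and lies in an interval of length $2\norm{\bb_t}$. By Hoeffding's lemma, $\exp\sum_{t\le T}(\lambda X_t-\lambda^2\norm{\bb_t}^2/2)$ is a supermartingale. By Ville's inequality, it ever exceeds $1/(\lambda\delta)$ with probability at most $\lambda\delta$. These probabilities sum to $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coherent}]
(a) Take $\bu=\bx^*$ in Theorem~\ref{thm:local}, and let $N=\sum_{t\le T}\chi_t$. The number of iterates to be bounded is at most $N$. Consider the event of Lemma~\ref{lem:noise} for $\bb_t=\chi_t\bv_t$. On this event, for all $T$, all admissible $\omega$ and all dyadic $\lambda$,
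\[
\omega N\le\sum_{t=1}^T\chi_t\ip{\grad F(\bx_t)}{\bv_t}
\le\Gamma_T+\frac32\lambda N+\frac C\lambda\ln\frac{2+\norm{\bx^*}}{\epsilon\lambda\delta} \: .
\]
Choose a dyadic $\lambda\in(\omega/6,\omega/3]$ and rearrange.

(b) We first show that the iterates are bounded. Write $\zeta_t=\zeta_t(\bx_t)=\norm{\bz_t}$ and let
\[
\bb_t=\frac{\zeta_t}{M_{t-1}}(\bx_t-\bx^*) \: .
\]
Then $\norm{\bb_t}\le(1+\norm{\bx^*})\zeta_t$ and $\sum_{t\le T}\zeta_t^2=\ln M_T$. Almost surely, the conclusion of Lemma~\ref{lem:noise} holds for these $\bb_t$ with some $\delta>0$. Fix such an outcome with $\sup_T\Gamma_T<\infty$, and suppose that $M_T\to\infty$.

Apply Lemma~\ref{lem:test} to (T3) with $h=(1,-\bx^*)/\sqrt{1+\norm{\bx^*}^2}$. Since $\lambda$ can be arbitrarily small,
\begin{equation}
\label{eq:limsup}
\limsup_{T\to\infty}\frac{\sum_{t\le T}\ip{\bell_t}{\bb_t}}{\ln M_T}\le0 \: .
\end{equation}
On the other hand, coherence gives $\ip{\grad F(\bx_t)}{\bb_t}\ge0$. By Lemma~\ref{lem:noise} and the bound on the corruption, $\sum_{t\le T}\ip{\bg_t}{\bb_t}\ge-o(\ln M_T)$. For all large $t$ we have $M_{t-1}\ge4\norm{\bx^*}$. If also $\zeta_t>0$, then $\norm{\bx_t}>M_{t-1}/2$, and so $\ip{\bx_t/\norm{\bx_t}}{\bx_t-\bx^*}\ge M_{t-1}/4$. Thus $\ip{\by_t}{\bb_t}\ge0$ and $\ip{\bz_t}{\bb_t}\ge\zeta_t^2/4$ for all large $t$. The ratio in \eqref{eq:limsup} therefore has lower limit at least $\frac1{12}$, a contradiction. Hence $\sup_t\norm{\bx_t}\le\sup_tM_t<\infty$.

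Fix $\epsilon\in(0,1]$. The slope is continuous and positive on the compact set $\{\bx:\norm{\bx}\le\sup_tM_t,\ \norm{\bx-\bx^*}\ge\epsilon\}$, so it is at least some random $\omega>0$ there. Almost surely, the conclusion of (a) holds for some $\delta>0$. So only finitely many iterates are at distance $8\epsilon$ or more from $\bx^*$. Letting $\epsilon$ run through the dyadic numbers completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the information-theoretic argument for noisy binary search \citep[see][]{KarpK07,CarmonH24}. Let $n=\lfloor R/(8\epsilon)\rfloor\ge16$, so that $\ln n\ge c\ln(R/\epsilon)$. Draw $u$ uniformly from $n$ points of $[-R,R]$ that are spaced $16\epsilon$ apart. For $\beta\in(0,1]$, let
\[
F_u(x)=\beta\sqrt{(x-u)^2+\epsilon^2} \: ,
\]
and let the oracle return a random sign with mean $F_u'(x_t)$. It suffices to prove the bounds on average over $u$.

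A sign with mean at most $\beta$ in absolute value has relative entropy at most $\beta^2$ from a fair sign. So, without corruption, the mutual information between $u$ and $x_t$ is at most $\beta^2(t-1)$. By Fano's inequality,
\begin{equation}
\label{eq:fano}
\Pr\big[|x_t-u|<8\epsilon\big]\le\frac{\beta^2(t-1)+\ln2}{\ln n}\le\frac12
\qquad\text{whenever}\quad t-1\le\frac{\ln n}{4\beta^2} \: .
\end{equation}

For (a), take $\beta=\min\{1,\sqrt{\ln n/(4T)}\}$. Then \eqref{eq:fano} holds for all $t\le T$, and
\[
\Exp[A_T(u,\epsilon)]=\beta\sum_{t=1}^T\Exp\left[\frac{r_t^2}{r_t^2+\epsilon^2}\right]\ge\frac{\beta T}4 \: .
\]

For (b), take $\beta=\sqrt2\,\omega$, so that the slope is at least $\omega$ at distances above $\epsilon$. Without corruption, \eqref{eq:fano} shows that the expected count is at least $\ln n/(16\omega^2)$. Alternatively, let the oracle be exact, and let the adversary replace the first $\lfloor\Gamma/\beta\rfloor$ gradients by zero. The first $\lfloor\Gamma/\beta\rfloor+1$ iterates are then independent of $u$. So the expected count is at least $\frac{15}{16}\Gamma/\beta\ge\Gamma/(2\omega)$. The larger of the two bounds proves (b). \qed

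\medskip

The same proof works in $\R^d$, as was used after Theorem~\ref{thm:lower}. Place the $n$ points on a coordinate axis and let the oracle return the same random signs along that axis, computed from the first coordinate $x_{t,1}$. For (a), one more step is needed, since an iterate can be far from the axis. Let $\by_t^\perp$ be the component of $\bx_t$ orthogonal to the axis. Return half of the sum of the random sign vector and $\by_t^\perp/\norm{\by_t^\perp}$. The added term carries no information about $u$, so \eqref{eq:fano} holds for $x_{t,1}$. The conditional mean of the $t$-th summand of $A_T$ is non-negative, and it is at least $c\beta$ when $|x_{t,1}-u|\ge8\epsilon$. For (b), use the function $\frac12F_u(x_1)+\frac{\beta}{2}\sqrt{\|\bx^\perp\|^2+\epsilon^2}$, which changes the slope only by a constant factor.

\section{Discussion of Limitations and Open Problems}
\label{sec:discussion}

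Under a known gradient bound, the angular regret at fine resolutions has the same order in $\R^d$ as on the line. It can be attained together with the ordinary parameter-free regret, and it turns variational coherence into finite-time guarantees. The following questions remain.

\paragraph{Computation}
Theorems~\ref{thm:regret}--\ref{thm:coherent} make no claim about running time. The variant of Theorem~\ref{thm:efficient} runs in polynomial time of large degree, and we have not proved Theorem~\ref{thm:local} or convergence of the iterates for it. The obstacle is that multiplying a gradient field by a switch or a gate does not give a gradient field. We do not know whether the optimal bound is attainable with $O(d)$ operations per round.

\paragraph{The last iterate}
Theorem~\ref{thm:coherent} bounds the number of distant iterates, not the time of the last one. Our rates therefore apply to $\widehat\bx_T$ or, for convex functions, to the average. \citet{OrabonaP21} also prove a convex rate for the last iterate, which we do not obtain.

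\paragraph{Coarse resolutions and varying slopes}
Our upper bounds contain $T$, respectively $1/\omega$, inside the logarithm, and our lower bounds do not. This leaves a gap when $R/\epsilon$ is small. Moreover, Theorem~\ref{thm:coherent} uses only the smallest slope outside the target ball. If the slope grows with the distance, the logarithmic factor need not be tight.

\appendix

\section{Proof of Theorem~\ref{thm:efficient}}
\label{sec:efficient}

We replace the random gates by restarts. Once an iterate has come close to $\bu$, it can stand in for $\bu$ at all much larger scales. So only $O(\ln T)$ scales have to be learned at any time. All the bettors will use gradient fields, which makes line~5 of the algorithm a search for a stationary point.

The substitution $\nu=e^{-s}$ in a Gaussian integral gives
\begin{equation}
\label{eq:mixture}
\frac{\bx}{\sqrt{\norm{\bx}^2+\epsilon^2}}=\sqrt{\frac2\pi}\int_{-\infty}^\infty\exp\left(-\tfrac12\epsilon^2e^{-2s}\right)\gamma(e^{-s}\bx)\,ds \: .
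\end{equation}
Let $H_j(\bx)=\sqrt{2/\pi}\int_j^\infty\gamma(e^{-s}\bx)\,ds$. The same substitution shows that $\norm{H_j(\bx)}\le1$. We also use that $\gamma$ is $1$-Lipschitz and has norm at most one.

\paragraph{The tests}
We keep (T1) and (T2). In place of (T3)--(T5), we use the following simple tests for each starting round $\tau\ge1$. They vanish for $t<\tau$ and have envelope $\mathbf 1\{t\ge\tau\}$.
\begin{enumerate}[label=(T\arabic*),start=6]
\item For integers $-\tau\le i<j\le\tau$, let $\mathcal E=L^2([i,j];\mathcal H)$ with the uniform probability measure on $[i,j]$. Let $\Phi_t(\bx)\bell$ be the function $s\mapsto J(e^{-s}\bx)\bell$.
\item For an integer $|j|\le\tau$ and $\bb\in\{\bzero,\bx_{\tau-1}\}$, let $\Phi_t(\bx)\bell=\ip{\bell}{H_j(\bx-\bb)}$.
\end{enumerate}
There are $O(\tau^2)$ tests for each $\tau$, so each can be given weight $c\tau^{-4}$. Lemmas~\ref{lem:capital}--\ref{lem:penalties} and the bound \eqref{eq:ordinary} remain valid.

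\paragraph{Angular regret}
Let $\Lambda=\ln(2T(1+\norm{\bu})/\epsilon)$. We may assume $\Lambda\le T$, and we put $\lambda=\sqrt{\Lambda/T}\in[T^{-1/2},1]$. By \eqref{eq:convert}, it suffices to bound the angular regret of the surrogates $\bell_t$. Write $\Delta(\bx)=\sqrt{\norm{\bx-\bu}^2+\epsilon^2}$.

Discard the first $\lceil2\Lambda\rceil$ rounds and split the others into phases. Each phase has an anchor $\bb$, and the first anchor is $\bzero$. A phase continues as long as $\Delta(\bx_t)\ge\Delta(\bb)/T$. The first round that violates this is discarded, and its iterate becomes the anchor of the next phase. Every anchor satisfies $\epsilon\le\Delta(\bb)\le1+\norm{\bu}$. So there are at most $\Lambda/\ln T$ phases, and the discarded rounds contribute at most $C\Lambda\le C\sqrt{T\Lambda}$.

Consider a non-empty phase with first round $\tau$, length $L$ and anchor $\bb$. Let
\[
i=\lfloor\ln(\Delta(\bb)/T^2)\rfloor \: , \qquad j=\lceil\ln(T\Delta(\bb))\rceil \: .
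\]
Then $|i|,|j|\le2\Lambda+1\le\tau$ and $j-i\le C\ln T$. For a round $t$ of the phase, apply \eqref{eq:mixture} to $\bx_t-\bu$ and split the integral at $i$ and $j$.

The part with $s<i$ has norm at most the probability that a standard normal variable exceeds $e^{-i}\Delta(\bx_t)\ge T$ in absolute value. This is at most $1/T$.

For $s>j$, the integrand differs from $\gamma(e^{-s}(\bx_t-\bb))$ by at most $(\epsilon+\norm{\bb-\bu})e^{-s}\le2\Delta(\bb)e^{-s}$. So this part is within $2/T$ of $H_j(\bx_t-\bb)$, which is the field of a test (T7).

By \eqref{eq:kernel}, the part with $i\le s\le j$ equals $\Phi_t(\bx_t)^*h$ for a test (T6), where
\[
h(s)=\sqrt{2/\pi}\,(j-i)\exp\left(-\tfrac12\epsilon^2e^{-2s}\right)\varphi(e^{-s}\bu) \: , \qquad \norm{h}\le j-i \: .
\]

We apply Lemma~\ref{lem:test} to these two tests at the last round of the phase. Their weights are at least $cT^{-4}$. So the phase contributes at most
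\[
C\ln T\left(\frac{\ln T}\lambda+\lambda L\right)+\frac{3L}T \: .
\]
The sum over all phases is at most $C\ln T\,(\Lambda/\lambda+\lambda T)+3\le C\ln T\sqrt{T\Lambda}$.

\paragraph{Evaluating the field}
Fix a round $t$. By Lemma~\ref{lem:capital}, the bettors with $\lambda<1/(6t^2)$ contribute a field of norm at most $1/(2t^2)$. Let $\bV$ be the total bet of the others, so that $\norm{\bV(\bx)}\le2$ on $K_t$. It suffices to solve line~5 for $\bV$ with tolerance $1/(2t^2)$.

Only $O(t^3\ln(2t))$ bettors contribute to $\bV$. Projection onto the unit ball is a scaling, so the state of each bettor has the form $w_t=\sum_{k<t}\alpha_k\Phi_k(\bx_k)\bell_k$ with $\alpha_k\in[0,1]$. For a test (T6), equation \eqref{eq:kernel} gives
\[
\bff_t(\bx)=\sum_{k=\tau}^{t-1}\frac{\alpha_k}{j-i}\int_i^j\gamma'\big(e^{-s}(\bx-\bx_k)\big)\bell_k\,ds \: .
\]
The same integrals give the norms needed for the projections. They are expressed by exponentials and exponential integrals, and $H_j$ is expressed by the error function. So $\bV(\bx)$ can be computed from the history in time polynomial in $t$ and $d$.

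\paragraph{Finding the iterate}
The fields of (T1), (T2) and (T7) are constant or radial. Those of (T6) are gradients because $J(e^{-s}\bx)^*w=-e^s\grad_{\bx}\ip{\varphi(e^{-s}\bx)}{w}$. Hence $\bV=\grad\Psi$ for a function $\Psi$ that is $2$-Lipschitz on $K_t$. Let
\[
\rho(\bx)=e^{-t}+\min_{0\le k<t}\norm{\bx-\bx_k} \: .
\]
The first two derivatives of $\gamma$ at $\bx$ have norm at most $Ce^{-\norm{\bx}^2/4}$. Also,
\[
\int_{-t}^\infty e^{-s}\exp\left(-\tfrac14r^2e^{-2s}\right)ds\le\frac C{e^{-t}+r}\qquad\text{for all $r\ge0$.}
\]
So the fields of (T6) and (T7) have Jacobians of norm at most $Ct/\rho(\bx)$. The same holds for (T2), since $\rho(\bx)\le1+W_{t-1}/8\le CW_{t-1}$ on $K_t$ by \eqref{eq:penalties}. Therefore $\norm{\grad^2\Psi(\bx)}\le C_1t/\rho(\bx)$ on $K_t$, for an absolute constant $C_1\ge2$.

Starting from $\bzero$, we iterate
\[
\bx^+=\Pi_{K_t}\big(\bx-\eta\bV(\bx)\big) \: , \qquad \eta=\frac{\rho(\bx)}{2C_1t} \: .
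\]
We have $\norm{\bx^+-\bx}\le2\eta\le\rho(\bx)/2$, and $\rho$ is $1$-Lipschitz. So $\bV$ is $(1/\eta)$-Lipschitz on the segment from $\bx$ to $\bx^+$. The projection gives $\bx-\eta\bV(\bx)-\bx^+=\eta\mu\bx^+$ with $\mu\ge0$, where $\mu=0$ unless $\bx^+\in\partial K_t$. It follows that
\[
\norm{\bV(\bx^+)+\mu\bx^+}\le\frac{2\norm{\bx^+-\bx}}\eta \: , \qquad
\Psi(\bx^+)\le\Psi(\bx)-\frac{\norm{\bx^+-\bx}^2}{2\eta} \: .
\]
If $\norm{\bx^+-\bx}\le\eta/(4t^2)$, we stop and output $\bx^+$, which meets the tolerance. Otherwise $\Psi$ decreases by at least $c\rho(\bx)/t^5$.

To count the steps, classify each point $\bx$ by a nearest $\bx_k$, $0\le k<t$, and by the integer $l$ with $2^l\le\rho(\bx)<2^{l+1}$. Since $M_{t-1}\le e^t$, we have $e^{-t}\le\rho\le1+e^t$ on $K_t$. So there are $O(t^2)$ classes. A class has diameter at most $2^{l+2}$, so $\Psi$ varies by at most $2^{l+3}$ on it. The value of $\Psi$ never increases, and each non-final step from the class decreases it by at least $c2^l/t^5$. Hence each class is visited $O(t^5)$ times, and the iteration stops after $O(t^7)$ evaluations of $\bV$. \qed

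\end{document}
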